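# The Price of a Saddle: Optimal Evasion with Gradient Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy (2016) proved that noisy normalized gradient descent reaches a local minimum of a strict-saddle function, and asked how fast any first-order method can do so. Let $N$ be the worst-case iteration count of cubic Newton and $\kappa$ the condition number of the saddles. The best bounds obtained since are $\tilde O(N\sqrt\kappa)$ and $O(Nd)$ gradient queries. We give a method that needs $O(d+Nd^{1/3}\log^{2/3}d)$ queries whatever the value of $\kappa$, and $O(N\sqrt\kappa\log d)$ queries when that is smaller. We also prove that every randomized method needs $\Omega(N\min\{\sqrt\kappa\log d,\ d^{1/3}\log^{2/3}d\})$ queries when $N\lesssim d/\log^2d$. In this range both rates are therefore optimal, logarithms included, up to the additive $d$.

## 1 Introduction

Gradient methods slow down near saddle points, because the gradient there says little about where to go next. The strict-saddle property of Ge et al. (2015) isolates this difficulty: every point has a large gradient, has a direction of negative curvature, or lies in the basin of a local minimum.

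Levy (2016) showed that normalized gradient descent with occasional noise comes within $\tilde O(\eta)$ of the value of a local minimum in $\tilde O(\eta^{-3/2})$ steps, for $\eta\le\tilde O(d^{-2})$. Later work made the dependence on $d$ and $\eta$ logarithmic. What remains is the joint dependence on the dimension, the number of saddles and their conditioning.

Suppose the initial gap is $\Delta$, the gradient is $\beta$-Lipschitz, the Hessian is $\rho$-Lipschitz, saddles have curvature at most $-\gamma$, and a gradient counts as large above $\gamma^2/\rho$. Write $N\approx\Delta\rho^2/\gamma^3$ and $\kappa=\beta/\gamma$. The table lists the cost of reaching a basin with probability $1-\xi$.

| Method | Gradient queries |
|---|---|
| Levy (2016) | $\tilde O(d^3)$, other parameters hidden |
| Accelerated methods | $N\sqrt\kappa\cdot\mathrm{polylog}(dN\kappa/\xi)$ |
| Cubic Newton with finite differences | $O(Nd)$ |
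| **Theorem 1** (in expectation) | $O(\min\{N\sqrt\kappa\log d+\sqrt\kappa\log(1/\xi),\ d+Nd^{1/3}\log^{2/3}d\})$ |
| **Theorem 3** (for $N\lesssim d/\log^2d$) | $\Omega(N\min\{\sqrt\kappa\log d,\ d^{1/3}\log^{2/3}d\})$ |

The gain over the better of the two existing bounds is as large as $(d/\log d)^{2/3}$. It comes from an outdated Hessian, which is too inaccurate to show the negative curvature but accurate enough to precondition the search for it. The lower bound shows that the factor $\log d$ in this search must be paid again at every saddle.

### 1.1 Related Work

**Evading saddles.** Jin et al. (2017) gave a rate polylogarithmic in $d$ for perturbed gradient descent, and Murray et al. (2019) studied normalized descent in continuous time. The rate $\tilde O(N\sqrt\kappa)$ is due to Agarwal et al. (2017) and Carmon et al. (2018). Gradient-only versions appear in Jin et al. (2018), Allen-Zhu and Li (2018), and Zhang and Li (2021). The bound $O(Nd)$ follows from Nesterov and Polyak (2006).

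Lazy cubic Newton (Doikov et al., 2023; Doikov and Grapiglia, 2025) reuses a Hessian for $m$ steps, but weakens the curvature guarantee by a factor $\sqrt m$. For a prescribed $\gamma$, its bound does not improve on $O(Nd)$.

**Small gradients.** For the easier task of making the gradient small, the rates are $O(N\sqrt\kappa)$ (Li and Lin, 2023) and $O(d+Nd^{1/3})$. The second is due to Adil et al. (2025), up to logarithms that Chen et al. (2026) removed. These two papers are the closest to our upper bound. Their guarantees allow the output to be a saddle.

Our descent routine is a restarted variant of the method of Chen et al., which builds on Cutkosky et al. (2023) and Jiang et al. (2025). We claim no novelty for it. Our curvature search combines the Chebyshev iteration of Allen-Zhu and Li with preconditioning by an old Hessian, which Adil et al. use for descent.

**Lower bounds.** For small gradients, $\Omega(N\sqrt\kappa)$ is due to Zhou (2026) and H. Zhang et al. (2026a), and $\Omega(Nd^{1/3})$ to Wu et al. (2026). Simchowitz et al. (2017, 2018) showed that a single eigenvector problem costs a factor $\log d$.

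Our construction shares three devices with this literature: a chain of hidden directions (Carmon et al., 2020), gating only the terms of bounded curvature (H. Zhang et al., 2026a), and one rescaled rectangular Wishart matrix that serves many successive tasks (Wu et al., 2026). We expose that matrix row by row, as in Braverman et al. (2020) and H. Zhang et al. (2026b). The main new ingredient is Lemma 7, which retains the full factor $\log d$ after $\Omega(d)$ queries of preprocessing.

## 2 Setting and Assumptions

We are given $x_0\in\mathbb R^d$, with $d\ge2$, and may query exact gradients of $f$. Only queries are counted. We assume that $\nabla f$ is $\beta$-Lipschitz, that $\nabla^2f$ is $\rho$-Lipschitz, and that $f(x_0)-\inf f\le\Delta$. Levy's assumption $|f|\le B$ implies the last condition with $\Delta=2B$.

**Definition (strict saddle).** The function $f$ is $(\alpha,\gamma,\nu,r)$-strict-saddle if every $x$ satisfies one of the following:

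1. $\|\nabla f(x)\|\ge\nu$.
2. $\lambda_{\min}(\nabla^2f(x))\le-\gamma$.
3. $\|x-x^*\|\le r$ for a local minimum $x^*$, and $f$ is $\alpha$-strongly convex within distance $2r$ of $x^*$.

We may assume $\gamma\le\beta$, since otherwise case 2 never occurs. Define
$$\omega=\min\{\gamma,\sqrt{\rho\nu}\},\qquad N=1+\frac{\Delta\rho^2}{\omega^3},\qquad\kappa=\frac\beta\omega,\qquad\Lambda=1+\Big(\frac\omega\gamma\Big)^{7/2}\log d .$$

At distance $t$, the second-order Taylor model has error at most $\rho t^3/6$ in value and $\rho t^2/2$ in gradient. Hence two gradients give a Hessian-vector product to any prescribed accuracy, and $d+1$ gradients do the same for a symmetric estimate of the Hessian.

## 3 The Algorithm and Main Results

The algorithm maintains a symmetric matrix $H$ within $\delta$ of the nearby Hessians. In *mode I*, $\delta=\beta$ and $H=0$ throughout. In *mode II*, $\delta=\omega(d/\Lambda)^{2/3}$. In both modes $\delta\ge\omega$. The three subroutines are given in Section 5.

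> **Algorithm 1.** Set $x=x_0$ and repeat the following round.
>
> 1. (Mode II only.) In the first round, or if $\|x-\bar x\|>\delta/(2\rho)$, set $\bar x=x$ and compute $H$ with $\|H-\nabla^2f(\bar x)\|\le\delta/4$.
> 2. Call Descend$(x)$. If it returns a *step* $x^+$, set $x=x^+$ and end the round. Otherwise it returns a *candidate* $\bar w$.
> 3. Call Escape$(x,\gamma/4,1/d)$. If it fails, call Escape$(x,\gamma/2,\xi/(200N))$.
> 4. If a vector $v$ was found, choose its sign so that $\langle\nabla f(x),v\rangle\le0$, set $x=x+\frac{\gamma}{4\rho}v$, and end the round.
> 5. Otherwise stop and output Refine$(\bar w)$.

**Theorem 1.** *Let $f$ be as in Section 2 and $(\alpha,\gamma,\nu,r)$-strict-saddle. Let $\xi\in(0,1)$ and $\eta>0$. With probability at least $1-\xi$, the output $\hat x$ of Algorithm 1 satisfies $f(\hat x)-f(x^*)\le\eta$ and $\|\hat x-x^*\|\le\sqrt{2\eta/\alpha}$ for some local minimum $x^*$. In the better of the two modes, the expected number of queries is*
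$$O\left(\min\Big\{N\sqrt\kappa\,\Lambda+\sqrt{\tfrac\beta\gamma}\log\tfrac{dN}\xi,\ \ d+Nd^{1/3}\Lambda^{2/3}\Big\}+\sqrt{\tfrac\beta\alpha}\log\Big(2+\tfrac{\alpha r^2}\eta\Big)\right).$$

Here and below, $O(\cdot)$ hides only absolute constants. The strict-saddle property is used only in Refine, so the proof also gives the following.

**Corollary 2.** *Drop the strict-saddle assumption, and run mode II with $\nu=\epsilon$ and $\gamma=\sqrt{\rho\epsilon}$. With probability at least $1-\xi$, the final candidate satisfies $\|\nabla f(\bar w)\|<\epsilon$ and $\lambda_{\min}(\nabla^2f(\bar w))>-\sqrt{\rho\epsilon}$. The expected number of queries is*
$$O\big(d+\Delta\sqrt\rho\,\epsilon^{-3/2}\,d^{1/3}\log^{2/3}d\big).$$

### 3.1 Optimality

**Theorem 3.** *There are absolute constants $c_1,c_2,c_3,C>0$ for which the following holds. Let $d\ge C$, $\beta/\gamma\ge C$ and $C\le\Delta\rho^2/\gamma^3\le d/\log^2d$. Put $\alpha=c_1\gamma$, $\nu=c_2\gamma^2/\rho$ and $r=c_3\gamma/\rho$. Suppose a randomized algorithm queries values and gradients and, on every strict-saddle function with these parameters, outputs a point within $r$ of a local minimum with probability at least $2/3$. Then on some such function its expected number of queries is*
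$$\Omega\big(N\min\{\sqrt\kappa\log d,\ d^{1/3}\log^{2/3}d\}\big).$$

For these parameters $\Lambda=\Theta(\log d)$. For constant $\xi$, the two theorems therefore determine the cost of reaching a basin up to a constant factor whenever $\kappa\le(d/\log d)^{2/3}$ or $N\ge(d/\log d)^{2/3}$. In the remaining case they differ by at most an additive $O(d)$.

## 4 Analysis Overview

There is one lemma for each case of the strict-saddle property. Let $R=\omega/(4\rho)$. After step 1,
$$\|\nabla^2f(y)-H\|\le\delta\qquad\text{whenever }\|y-x\|\le R.\tag{1}$$
This is immediate in mode I. In mode II the error is at most $\delta/4+\delta/2+\rho R\le\delta$.

**Lemma 4 (large gradients).** *Under (1), Descend$(x)$ makes $O(\sqrt{\delta/\omega})$ queries and returns a point within $R$ of $x$. This point is either a step with $f(x^+)\le f(x)-R\omega^2/(4\rho)$, or a candidate with $\|\nabla f(\bar w)\|<\nu$.*

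**Lemma 5 (local minimum).** *Refine$(\bar w)$ makes $O(\sqrt{\beta/\alpha}\log(2+\alpha r^2/\eta))$ queries. If $\bar w$ is in case 3, its output satisfies the conclusions of Theorem 1.*

**Lemma 6 (saddle points).** *Assume (1), and let $a\in\{\gamma/4,\gamma/2\}$, $p\in(0,1)$ and $\delta'=\max\{\delta,\gamma\}$. Escape$(x,a,p)$ makes $O(\min\{d,\sqrt{\delta'/\gamma}\log(d/p)\})$ queries. It either fails or returns a unit vector $v$ with $v^\top\nabla^2f(x)v<-a$. If $\lambda_{\min}(\nabla^2f(x))\le-a-\gamma/4$, it fails with probability at most $p$.*

*Proof sketch of Theorem 1.* There are $O(N)$ rounds, and the subroutines cost $O(N\Lambda\sqrt{\delta/\omega})$ in total. The iterates travel a distance $O(N\omega/\rho)$, so recomputing $H$ costs $O(d+dN\omega/\delta)$. Mode II balances these two terms. Appendix A gives the full proof.

## 5 Analysis

### 5.1 Large Gradients

As in normalized gradient descent, the length of a step is capped independently of the size of the gradient. Let $K=\lceil\sqrt{\delta/\omega}\rceil$, and let $\mathcal B$ be the ball of radius $R/K$ about the origin. Starting from $y_0=x$ and $m_0=0$, Descend computes for $k=1,\dots,K$:
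$$s_k\in\arg\min_{s\in\mathcal B}\ \langle\nabla f(y_{k-1}+\tfrac12m_{k-1}),s\rangle+\tfrac14(s-m_{k-1})^\top(H+2\delta I)(s-m_{k-1}),$$
$$w_k=y_{k-1}+\tfrac12s_k,\quad g_k=\nabla f(w_k),\quad y_k=y_{k-1}+s_k,\quad m_k=\mathrm{Proj}_{\mathcal B}(m_{k-1}-g_k/\delta).$$
Let $\bar g$ and $\bar w$ be the averages of the $g_k$ and of the $w_k$. If $\|\bar g\|\ge\omega^2/(2\rho)$, it returns the step $y_K$. Otherwise it returns the candidate $\bar w$.

*Proof of Lemma 4.* There are $2K$ queries, and all points lie within $R$ of $x$. Fix $k$, write $m=m_{k-1}$, and put $h=\nabla f(y_{k-1}+m/2)+H(s_k-m)/2$. By (1), $\|g_k-h\|\le\delta\|s_k-m\|/2$.

The first-order optimality condition for $s_k$ holds even if its objective is not convex. Together with the condition for $m_k$, it gives for every $u\in\mathcal B$
$$\langle h,s_k-m_k\rangle\le\tfrac\delta2\big(\|m_k-m\|^2-\|s_k-m\|^2-\|s_k-m_k\|^2\big),$$
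$$\langle g_k,m_k-u\rangle\le\tfrac\delta2\big(\|m-u\|^2-\|m_k-u\|^2-\|m_k-m\|^2\big).$$
Also $\langle g_k-h,s_k-m_k\rangle\le\frac\delta2(\|s_k-m\|^2+\|s_k-m_k\|^2)$. Adding the three inequalities and summing over $k$ yields $\sum_k\langle g_k,s_k-u\rangle\le\delta\|u\|^2/2$.

Expanding $f$ at $w_k$ gives $f(y_k)-f(y_{k-1})\le\langle g_k,s_k\rangle+\rho\|s_k\|^3/24$. If a step is returned, take $u=-(R/K)\bar g/\|\bar g\|$ to obtain
$$f(y_K)-f(x)\le-R\|\bar g\|+\frac{\omega R^2}2+\frac{\rho R^3}{24}\le-\frac{R\omega^2}{4\rho}.$$
Otherwise expand $\nabla f$ at $\bar w$. The linear terms average to zero, so $\|\nabla f(\bar w)\|\le\|\bar g\|+\rho R^2/2<\omega^2/\rho\le\nu$. ∎

### 5.2 Local Minimum

*Proof of Lemma 5.* The ball of radius $r$ about $\bar w$ contains $x^*$, and $f$ is $\alpha$-strongly convex on it. We use the accelerated method of Nesterov (2005, Theorem 2) on this ball. It queries only feasible points, and $k$ queries from a starting point $y$ give error at most $2\beta\|y-x^*\|^2/k^2$.

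For $k=\lceil\sqrt{8\beta/\alpha}\rceil$ the error is at most $\alpha\|y-x^*\|^2/4$, so the squared distance to $x^*$ halves. Refine performs $\lceil\log_2(2+\alpha r^2/\eta)\rceil$ such runs in succession. The final error is at most $\eta$, and strong convexity gives the distance bound. ∎

### 5.3 Saddle Points

**Intuition.** When $\delta\gg\gamma$, the matrix $H$ cannot reveal an eigenvalue $-\gamma$. However, the corresponding eigenvector $e$ satisfies $\|He\|=O(\delta)$. Rescaling space by $|H|+2\delta I$ therefore shrinks the whole spectrum to $[-1,1]$ and keeps a negative eigenvalue of order $\gamma/\delta$.

*Proof of Lemma 6.* Write $G=\nabla^2f(x)$ and $\theta=a+\gamma/8$. Escape builds a unit vector $v$ by the cheaper of the two procedures below. It then estimates $v^\top Gv$ to within $\gamma/16$, and returns $v$ if the estimate is below $-a-\gamma/16$. A returned vector thus has $v^\top Gv<-a$, and $v$ is returned whenever $v^\top Gv<-\theta$. From now on assume $\lambda_{\min}(G)=-\lambda\le-a-\gamma/4$.

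The first procedure estimates $G$ to within $\gamma/32$ using $d+1$ queries and takes a bottom eigenvector. Then $v^\top Gv\le-\lambda+\gamma/16<-\theta$.

For the second procedure put
$$P=|H|+2\delta'I,\qquad M=P^{-1/2}(G+\theta I)P^{-1/2}.$$
By (1), $-P\preceq G+\theta I\preceq P$, so $\|M\|\le1$. If $Ge=-\lambda e$ and $\|e\|=1$, then $e^\top|H|e\le\|He\|\le\lambda+\delta'$. Testing $M$ on $P^{1/2}e$ gives
$$\lambda_{\min}(M)\le-\frac{\lambda-\theta}{\lambda+3\delta'}\le-\mu,\qquad\mu:=\frac\gamma{32\delta'}.$$
The second inequality holds because the fraction increases with $\lambda$, and $a+\gamma/4\le\delta'$.

Draw $\zeta$ uniformly from the unit sphere and let $w=T_K(I-M)\zeta$, where $T_K$ is the Chebyshev polynomial. With probability at least $1-p$, the component of $\zeta$ along a bottom eigenvector of $M$ has magnitude at least $p/\sqrt d$. We have $|T_K|\le1$ on $[0,1]$ and $T_K(1+\mu)\ge\frac12(1+\sqrt{2\mu})^K$. On that event, therefore,
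$$w^\top Mw\le1-\frac{\mu p^2}{4d}(1+\sqrt{2\mu})^{2K}\le-2$$
for some $K=O(\mu^{-1/2}\log(d/(\mu p)))$.

Compute $w$ by the three-term recurrence, evaluating each product with $M$ by finite differences to accuracy $24^{-K}/3$. Errors grow by a factor at most $6^K$, so the result $\tilde w$ is within $4^{-K}/3$ of $w$. Since $\|w\|\le4^K$, we get $\tilde w^\top M\tilde w<0$. Hence the unit vector $v$ along $P^{-1/2}\tilde w$ has $v^\top Gv<-\theta$.

If $\mu\ge d^{-2}$, then $K=O(\mu^{-1/2}\log(d/p))$. Otherwise the first procedure already meets the stated bound. ∎

## 6 The Lower Bound

The hard function is a sequence of saddles, each costing about $n\log d$ queries. An *epoch* of $m\approx d/(n\log d)$ consecutive saddles shares one matrix of norm about $n^2$. That matrix must fade in and out over a distance $m$, which requires $n^2\lesssim m$, that is, $n^3\log d\lesssim d$.

Auxiliary notation is local to this section and Appendices B–D. The letters $c,C$ denote absolute constants, and $d$ is large. Gaussian matrices have independent $\mathcal N(0,1)$ entries, and $P_V$ is the orthogonal projector onto $V$. Fix an integer $10\le n\le c(d/\log d)^{1/3}$ and put
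$$\ell=\Big\lfloor\frac d{4\cdot10^5n}\Big\rfloor,\quad b=100\ell,\quad M=1000b,\quad D=M-b-\ell,\quad s=nM,\quad p=s-D,$$
$$\tau=\lfloor\tfrac1{10}n\log s\rfloor,\qquad m=\lfloor c_*s/\tau\rfloor,\qquad T=m\tau .$$
The small constant $c_*$ is fixed in Appendix B. Then $d/5\le s\le d/4$, $n\le s^{1/3}$ and $m\le\ell/4$. Taking $c$ small makes $m/n^2$ larger than any required constant.

### 6.1 The Hard Matrices

**Lemma 7.** *Let $Y=\mathbb R^M\subset\mathbb R^s\subset\mathbb R^{s'}$ with $s'\le s+\ell/4$. Draw a unit vector $a\in\mathbb R^s$ with density proportional to $\|P_Ya\|^{-D}$, and let $v=P_Ya/\|P_Ya\|$. Let $A=A_0(I-aa^\top)$ and $B=B_0(I-vv^\top)$, where $A_0$ and $B_0$ are independent Gaussian matrices of sizes $p\times s'$ and $(D+\ell)\times M$.*

*An algorithm makes at most $T$ adaptive products with $A^\top A$, is then given $B$, makes at most $\tau$ more products, and names a subspace $\mathcal Y\subset Y$ of dimension at most $\tau$. Then $\Pr(\|P_{\mathcal Y}v\|\ge1/200)\le1/20$.*

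An epoch plants $m$ such vectors in one matrix. Its *workspace* consists of pairs $x=(y,w)\in\mathbb R^{M+m-1}\times\mathbb R^{s-M+m-1}$. Draw independent uniformly random orthonormal frames $v_1,\dots,v_m$ and $w_1,\dots,w_m$ in the two factors. Draw independent $R_k>0$, where $R_k^2$ is a ratio $\chi^2_{s-M}/\chi^2_{M-D}$ of independent variables.

Let $A$ be a Gaussian matrix with $p$ rows, multiplied on the right by the projector orthogonal to all the vectors $(v_k,R_kw_k)$. Let $B_k$ be an independent Gaussian matrix with $D+\ell$ rows, multiplied by $I-v_kv_k^\top$. Define
$$x^\top Wx=\frac{C_0}M\|A(y,\sqrt n\,w)\|^2,\qquad x^\top Q_kx=\frac{C_0}M\|B_ky\|^2 .$$
Both matrices annihilate the unit vector $u_k$ along $(v_k,R_kw_k/\sqrt n)$. We identify $v_k$ with $(v_k,0)$.

**Lemma 8.** *For suitable constants $C_0,C_1\ge1$, with probability at least $1/2$ the following hold for all $k$:*
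$$W+Q_k\succeq I-u_ku_k^\top,\qquad\|W\|\le C_1n^2,\qquad\|Q_k\|\le C_1,\qquad\langle u_k,v_k\rangle^2\ge\tfrac1{2001}.$$

### 6.2 The Hard Function

From here on, $N\le d/\log^2d$ is the integer number of stages. Stage $k$ belongs to epoch $\lfloor(k-1)/m\rfloor$. Draw the epochs independently, each conditioned on the event of Lemma 8.

The variable $x$ ranges over the direct sum of two workspaces, and epoch $j$, with matrix $W_j$, uses workspace $j\bmod2$. On the other workspace, extend $W_j$ by zero and each $Q_k$ by the identity. The remaining variables are a clock $t\in\mathbb R$ and a vector $z$ that fills the remaining dimensions, of which there are at least $d/3$. Draw a uniformly random orthonormal frame $e_1,\dots,e_N$ there, and write $z_k=\langle e_k,z\rangle$.

Fix a small constant $\varepsilon$, then large constants $C_2$ and $C_3$, and smooth functions as follows.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
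- $\lambda$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac54]$, and vanishes outside $(-\frac12,\frac32)$.
- $h$ is even and convex, $h(t)=t^2$ near $0$, and $h'=1$ on $[\frac14,\infty)$.
- $\theta$ is nonnegative, nondecreasing, constant on each side of $[-2,2]$, and has $\theta'=1$ on $[-1,1]$.
- $\phi(a)=(2+2a-a^2/2)\chi(a-1)$. Thus $0\le\phi\le4$ and $\phi'\le\phi$ on $[0,\infty)$.
- $\psi(a)=a^2$ for $a\le\varepsilon/8$, $\psi'\le\varepsilon/2$ on $(-\infty,1]$, and $\psi'\le-C_2$ on $[1,2]$. Also $\psi'(a)=2(a-3)$ near $3$, and $\psi'(a)=2a$ for $a\ge4$. Its only critical points are $0$, $3$ and a nondegenerate maximum in $(0,1)$.

Put $p_0=1$, $p_k=1-\chi(z_k)$ and $W(t)=\sum_j\lambda(t/m-j)W_j$. Define
$$S=4\chi\big(\tfrac{\|x\|^2}{m^2}\big)x^\top W(t)x+4\big(1-\chi\big(\tfrac{\|x\|^2}{m^2}\big)\big)C_1n^2\|x\|^2,$$
$$G_k=\chi\big(\tfrac{\|x\|^2}2\big)\big(1-\chi(10^4\langle x,v_k\rangle^2)\big),\qquad L_k=e^{-x^\top Q_kx}\phi(\|x\|^2)+\varepsilon\theta(z_k)G_k,$$
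$$F=\sum_{k=1}^N\Big[\psi(z_k)-z_k^2+p_k\big(h(t-k)-h(t-k+1)\big)-p_{k-1}(1-p_k)\,\chi\big(16(t-k+1)^2\big)L_k\Big],$$
$$f(t,z,x)=h(t)+\|z\|^2+\|x\|^2+S+\chi\big(\tfrac{\|z\|^2}{C_3N}\big)F .$$

In stage $k$ the point $x=0$ is a saddle, with escape direction $u_k$. Finding that direction switches on $G_k$, whose gradient reveals $e_k$. Moving $z_k$ to $3$ then advances the clock.

**Lemma 9.** *There are absolute constants $\gamma_0,\nu_0,r_0>0$ such that $f$ is $(1,\gamma_0,\nu_0,r_0)$-strict-saddle. It is $Cn^2$-smooth, has $C$-Lipschitz Hessian, and satisfies $f(0)-\inf f\le CN$. Every point within $r_0$ of a local minimum has $z_N\ge1$ and $\|z\|^2\le2C_3N$.*

### 6.3 Proof of Theorem 3

Consider an algorithm that makes fewer than $N\tau/8$ queries to $f$, counting its output as a query. We show that it succeeds with probability below $1/2$. We may fix its random seed.

**An idealized oracle.** Let $f^{(k)}$ be $f$ with $G_k$ replaced by $0$ and, inside $F$, with $z_k,\dots,z_N$ replaced by $0$. Let $f^{(N+1)}=f$. The idealized oracle keeps a counter $k$, initially $1$. If $k\le N$ and the query has $\|x\|\le2$ and $|\langle x,v_k\rangle|\ge1/100$, it increases the counter by one. It then answers according to $f^{(k)}$ for the current counter.

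Call a query *lucky* if it is submitted at counter $k$, has $\|z\|^2\le2C_3N$, and has $z_i\ge\varepsilon/8$ for some $i\ge k$. Near a query that is not lucky, $f$ coincides with the function used to answer it. When the counter has just moved to $k+1$, this is because $G_{k+1}$ is multiplied by $p_k=0$.

While the counter is at most $i$, the answers do not involve $e_i,\dots,e_N$. Given $e_1,\dots,e_{i-1}$, the vector $e_i$ is uniform on a sphere of dimension at least $d/4$. By the spherical cap bound and a union bound, some query is lucky with probability at most $d^3e^{-cd/N}=o(1)$. If no query is lucky, Lemma 9 shows that success requires the counter to reach $N+1$.

**One stage.** A query *touches* epoch $j$ if $t/m-j\in(-\frac12,\frac32)$. Each query touches at most two epochs. Its answer needs one product with the matrix $A^\top A$ of each epoch it touches, and none with the others. Call stage $k$ *fast* if its epoch has been touched at most $T$ times when the counter reaches $k$, and the counter leaves $k$ within $\tau$ further queries.

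To bound the probability of this event, remove the conditioning on Lemma 8 for this epoch, at the cost of a factor $2$. Fix the $e_i$, the other epochs, and $v_i,w_i,R_i,B_i$ for the other stages of this epoch. What remains is the model of Lemma 7, with the following identifications:

- $\mathbb R^{s'}$ is the orthogonal complement of the other planted vectors, so $s'=s+m-1$.
- $\mathbb R^s$ is the orthogonal complement of all the other $v_i$ and $w_i$.
- $a$ is the direction of $(v_k,R_kw_k)$. It has the required density because $\|P_Ya\|^2\sim\mathrm{Beta}(\frac{M-D}2,\frac{s-M}2)$.

Before the counter reaches $k$, the oracle can be simulated by products with $A^\top A$. Given $B_k$, so can $\tau$ further answers from $f^{(k)}$. If the stage is fast, the $Y$-components of these $\tau$ queries span a subspace $\mathcal Y$ with $\|P_{\mathcal Y}v_k\|\ge1/200$. So each stage is fast with probability at most $1/10$.

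**All stages.** By Markov's inequality, fewer than $N/2$ stages are fast with probability at least $4/5$. Suppose this happens and the counter reaches $N+1$. Then either at least $N/4$ stages took more than $\tau$ queries each, or at least $N/(4m)$ epochs were touched more than $T=m\tau$ times each. Either case requires at least $N\tau/8$ queries. The success probability is therefore at most $1/5+o(1)$.

An algorithm with success probability $2/3$ and expected cost at most $q$ still succeeds with probability $1/2$ when stopped after $6q$ queries. Hence $q=\Omega(Nn\log d)$.

Finally, rescale the argument and value of $f$ so that $\gamma_0$ becomes $\gamma$ and the Hessian Lipschitz constant becomes $\rho$. The smoothness becomes $Cn^2\gamma$, the gap becomes $CN\gamma^3/\rho^2$, and $\alpha,\nu,r$ take the stated form. Choose $N=\lfloor c\Delta\rho^2/\gamma^3\rfloor$ and $n=\lfloor c\min\{\sqrt{\beta/\gamma},(d/\log d)^{1/3}\}\rfloor$. ∎

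## 7 Discussion

In the range of Theorem 3, the amortized cost of a saddle is $\Theta(\min\{\sqrt\kappa\log d,\ d^{1/3}\log^{2/3}d\})$ gradients, apart from an initial $O(d)$. Reaching a local minimum is thus strictly harder than making the gradient small, by a factor between $\log^{2/3}d$ and $\log d$.

The lower bound does not cover $N\gg d/\log^2d$ or $\nu\ll\gamma^2/\rho$, and its functions are bounded below but not above. The upper bound counts queries in exact arithmetic, and mode II stores and factors a $d\times d$ matrix. Whether its rate can be attained with $O(d)$ memory is open.

## Appendix A. Proof of Theorem 1 and Corollary 2

**Progress.** A move in step 4 has length $t=\gamma/(4\rho)$ and lowers $f$ by at least $\gamma t^2/8-\rho t^3/6=\gamma^3/(192\rho^2)$. There are therefore at most $N_2=192\Delta\rho^2/\gamma^3$ such moves, and step 3 is reached at most $200N$ times. By Lemma 4 there are $O(N)$ rounds in all.

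Every move lowers $f$ by at least $\omega^2/(48\rho)$ times its length. The total distance travelled is thus at most $48N\omega/\rho$, and mode II computes $H$ at most $1+96N\omega/\delta$ times.

**Correctness.** With probability at least $1-\xi$, the second call to Escape never fails at a point where $\lambda_{\min}\le-3\gamma/4$. On this event the final candidate satisfies $\lambda_{\min}(\nabla^2f(\bar w))>-3\gamma/4-\rho R\ge-\gamma$. It also satisfies $\|\nabla f(\bar w)\|<\nu$. If $f$ is strict-saddle, $\bar w$ is in case 3 and Lemma 5 applies.

**Cost.** Descend costs $O(N\sqrt{\delta/\omega})$ in total. The Escape calls of the last round cost $O(\min\{d,\sqrt{\delta'/\gamma}\log(dN/\xi)\})$.

A second call in any earlier round must have succeeded. This requires $\lambda_{\min}(\nabla^2f(x))<-\gamma/2$ and a failed first call, an event of conditional probability at most $1/d$. Each call costs $O(d)$, so these calls cost $O(N)$ in expectation.

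The first calls in earlier rounds cost $O(N_2\sqrt{\delta'/\gamma}\log d)$. If $\delta\ge\gamma$, this is $O(N\Lambda\sqrt{\delta/\omega})$. If $\delta<\gamma$, we are in mode II and the cost is $O(N(\omega/\gamma)^3\log d)$. Here
$$(\omega/\gamma)^3\log d\le\big((\omega/\gamma)^{7/2}\log d\big)^{2/3}\log^{1/3}d\le\Lambda^{2/3}d^{1/3}.$$

Substituting $\delta=\beta$ gives the first bound. Substituting $\delta=\omega(d/\Lambda)^{2/3}$ and adding $O(d+dN\omega/\delta)$ for the Hessians gives the second. ∎

## Appendix B. Proof of Lemma 7

We use the following fact here and in Appendix C (Davidson and Szarek, 2001).

**(G)** For $i\ge j$, all singular values of an $i\times j$ Gaussian matrix lie within $\sqrt j+t$ of $\sqrt i$, with probability at least $1-2e^{-t^2/2}$.

We may assume that the algorithm is deterministic and makes exactly $T+\tau$ orthonormal queries $q_1,q_2,\dots$, receiving $B$ after the first $T$. Let $V_t=\mathrm{span}(q_1,\dots,q_t)$ and $a_t=P_{V_t^\perp}a$.

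### B.1 The posterior

We reveal vectors $g_t\in V_{t-1}^\perp\cap a^\perp$ such that
$$A^\top A=\sum_{i\le t}g_ig_i^\top+G_t^\top G_t .$$
Given $a$ and the revealed data, $G_t$ has $p-t$ rows, vanishes on $V_t+\mathbb Ra$, and is Gaussian on the orthogonal complement. In particular, the $g_i$ determine the answers.

To pass from $t$ to $t+1$, write the component of $q_{t+1}$ orthogonal to $a_t$ as $c_t\hat q$, where $\|\hat q\|=1$ and $c_t=\|a_{t+1}\|/\|a_t\|$. Rotate the rows of $G_t$ so that $G_t\hat q$ points along the first axis. Let $g_{t+1}$ be the first row and $G_{t+1}$ the rest. Then
$$g_{t+1}=\varrho\hat q+\zeta,\tag{2}$$
where $\varrho^2\sim\chi^2_{p-t}$ and $\zeta$ is an independent standard Gaussian vector in $(V_{t+1}+\mathbb Ra)^\perp$.

Let $\mathcal N\subset\mathbb R^s$ be the subspace orthogonal to $g_1,\dots,g_t$ and to all revealed rows of $B$. We claim that, given the revealed data, $a$ has density on the unit sphere of $\mathcal N$ proportional to
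$$\|P_Yx\|^{\mu}\,\|P_{V_t^\perp}x\|^{-(p-t)},\tag{3}$$
where $\mu=-D$ before $B$ is revealed and $\mu=\ell$ afterwards.

The claim holds at $t=0$. For the induction, let $\Pi$ be a linear map on $\mathcal N$ of rank at least two, and let $\mathbb S$ be the unit sphere of $\mathcal N$. The coarea formula on the hypersurface $\{(x,g):\langle g,\Pi x\rangle=0\}$ gives, for $\Phi\ge0$,
$$\int_{\mathbb S}\frac1{\|\Pi x\|}\int_{(\Pi x)^\perp}\Phi\,dg\,dx=\int\frac1{\|\Pi^\top g\|}\int_{\mathbb S\cap(\Pi^\top g)^\perp}\Phi\,dx\,dg .$$
So if $g$ has density $\pi(g\mid x)$ on the hyperplane $(\Pi x)^\perp$, observing $g$ restricts the posterior to $(\Pi^\top g)^\perp$ and multiplies its density by $\|\Pi x\|\,\pi(g\mid x)$.

For a product, take $\Pi=P_{V_t^\perp}$. By (2), $\pi(g\mid x)\propto(\langle g,q_{t+1}\rangle_+/c_t)^{p-t-1}e^{-\|g\|^2/2}$, which turns (3) at time $t$ into (3) at time $t+1$. For a row of $B$, take $\Pi=P_Y$ and $\pi\propto e^{-\|g\|^2/2}$, which raises $\mu$ by one. Here the rank is at least $b-\ell/4$, because the map $J_T$ defined next is onto $Y$, as B.2 shows without using $B$. This proves (3).

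The matrix $(\langle g_i,q_j\rangle)$ is triangular with positive diagonal. So $P_{V_t^\perp}$ maps $\{g_1,\dots,g_t\}^\perp\subset\mathbb R^{s'}$ bijectively onto $V_t^\perp$. Let $J_t:V_t^\perp\to Y$ be its inverse followed by $P_Y$.

The function (3) is homogeneous of degree $-\dim\mathcal N$. Such densities transform under linear bijections by substitution, because $x\mapsto Lx/\|Lx\|$ has Jacobian $|\det L|\,\|Lx\|^{-\dim\mathcal N}$. Hence the direction of $a_t$ is distributed as that of a vector $u\in\mathcal U=P_{V_t^\perp}\mathcal N$ with density proportional to
$$Q^{\mu/2}e^{-\|u\|^2/2},\qquad Q=\|J_tu\|^2=\sum_i\sigma_iu_i^2.\tag{4}$$
The numbers $\sigma_1\ge\sigma_2\ge\cdots$ are the min–max values of $\|P_Yx\|^2/\|P_{V_t^\perp}x\|^2$ on $\mathcal N$. The law (4) is invariant under sign changes of the $u_i$. Also $\|u\|^2\sim\chi^2_{p-t}$, independently of the direction of $u$. Writing $\langle\cdot\rangle$ for averages under (4), integration by parts gives
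$$m_i:=\langle u_i^2\rangle=1+\mu\sigma_i\langle u_i^2/Q\rangle.\tag{5}$$

### B.2 The first $T$ products

We show that, just after $B$ is revealed, with probability at least $0.98$,
$$\sigma_1\le4\qquad\text{and}\qquad\sum_i\sigma_i\ge b/4=25\ell.\tag{6}$$

Condition on $a$. Let $\bar J_t$ be $J_t$ followed by projection onto $Y\cap v^\perp$, and let $\bar S_t=\bar J_t\bar J_t^\top$. Then $\bar S_0=I$ and $\bar J_ta_t=0$. We have $J_{t+1}=J_t(I-q_{t+1}g_{t+1}^\top/\langle g_{t+1},q_{t+1}\rangle)$, where the right side vanishes on $q_{t+1}$. With $y=\bar J_t\hat q$, equation (2) gives
$$\bar J_{t+1}=\bar J_t(I-\hat q\hat q^\top)-y\zeta^\top/\varrho .$$
Given the past, $\mathbb E\bar S_{t+1}=\bar S_t+\frac{s'-p}{p-t-2}yy^\top$, and $yy^\top\preceq\bar S_t$. By concavity, $\log\det(I+\bar S_t)$ grows by at most $C/n$ per step in expectation.

Next we bound the decrease of $\log\det\bar S_t$. The ratio of successive determinants is unchanged if $\bar J_t$ is multiplied on the left by an invertible matrix. So assume that its rows are orthonormal, that all but the first are orthogonal to $\hat q$, and that the first is $\eta\hat q+\sqrt{1-\eta^2}\,e$ for a unit vector $e\perp\hat q$. The ratio is then $\|\sqrt{1-\eta^2}\,e-\eta\zeta'/\varrho\|^2$, where $\zeta'$ is the part of $\zeta$ orthogonal to the other rows.

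Split $\zeta'$ into its component in a plane containing $e$ and a remainder $\zeta''$, of dimension $s'-t-M-2$. For $c\ge0$, the function $\log(\|\cdot\|^2+c)$ is subharmonic in the plane. Averaging over the planar component and then using concavity, the expected logarithm of the ratio is at least
$$\mathbb E\log\Big(1-\eta^2+\eta^2\frac{\|\zeta''\|^2}{\varrho^2}\Big)\ge-\eta^2\log\mathbb E\frac{\varrho^2}{\|\zeta''\|^2}=-\eta^2\log\frac{p-t}{s'-t-M-4}\ge-\frac Cn .$$
In particular $\bar S_T$ is almost surely invertible. Since $v$ is in the range of $J_T$, so is $S=J_TJ_T^\top$.

Combining the two estimates, the eigenvalues $\lambda_i$ of $\bar S_T$ satisfy
$$\mathbb E\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le\frac{CT}n\le Cc_*M .$$
Each term is nonnegative, and exceeds $1/20$ if $\lambda_i\notin[\frac12,2]$. Now $\bar S_T$ is a compression of $S$ to a hyperplane. Take $c_*$ small. By Markov's inequality and interlacing, with probability at least $0.99$, $S$ has at most $b/4$ eigenvalues above $2$ and at most $b/4$ below $\frac12$. Assume this, and let $\mathcal H$ be the span of the eigenvectors with eigenvalue above $2$.

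Remove the conditioning on $a$. By (5) with $\mu=-D$, we have $\sigma_i\langle u_i^2/Q\rangle\le1/D$. So the posterior mean of $vv^\top$ before $B$ is revealed is at most $I/D$, and $\|P_{\mathcal H}v\|^2\le\frac14$ except with probability $b/D<0.002$.

Given $v$, the kernel of $B$ is spanned by $v$ and the columns of a matrix $\Gamma$ with $b-1$ independent Gaussian columns in $Y\cap v^\perp$. By (G), with probability $1-o(1)$ we have $\|P_{\mathcal H}\Gamma\|\le2\sqrt b$, and the least singular value of $\Gamma$ is at least $\sqrt M/2$. Every unit $y\in\ker B$ then has $\|P_{\mathcal H}y\|^2\le\frac12$, and so $y^\top S^{-1}y\ge\frac14$.

We have $\min\{\|u\|^2:J_Tu=y\}=y^\top S^{-1}y$. So the nonzero squared singular values of $J_T$ on $J_T^{-1}(\ker B)$ are the reciprocals of the $b$ eigenvalues of this form on $\ker B$. All are at most $4$, and at least $3b/4$ of them are at least $\frac12$. The space $\mathcal U$ has codimension at most $s'-s\le b/4$ in $J_T^{-1}(\ker B)$, so interlacing gives (6).

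### B.3 The last $\tau$ products

Condition on data satisfying (6). Now $\mu=\ell$. For $T\le t\le T+\tau$, put $y_i=\sigma_im_i$ and $Z_t=\langle Q\rangle=\sum_iy_i$. Let $\Theta_t$ be the sum of the $\tau$ largest $y_i$. We show that $\Theta_t$ is controlled by the growth of $Z_t$, which is in turn controlled by $\Theta_t$.

By (5), $m_i\ge1$ and $\sum_i(m_i-1)=\ell$. A second integration by parts gives
$$\langle u_i^2Q\rangle=Z_t+(\ell+2)y_i.\tag{7}$$
Insert the Cauchy–Schwarz bound $\langle u_i^2/Q\rangle\ge m_i^2/\langle u_i^2Q\rangle$ into (5) and rearrange. This gives
$$\epsilon_i:=(m_i-1)(Z_t+2y_i)-\ell y_i\ge0,\qquad\sum_i\epsilon_i=2\sum_i(m_i-1)y_i\le2\ell\max_iy_i.\tag{8}$$

**Time $T$.** Write $\sigma_i^0$ for the values at time $T$, and let $\varphi(\sigma,Z)=\sigma/(1-\ell\sigma/Z)$. By (6), $Z_T\ge\sum_i\sigma^0_i$ and $\ell\sigma_1^0/Z_T\le1/6$. The definition of $\epsilon_i$ gives
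$$y_i\le\sigma_i^0+\sigma_i^0(\ell y_i+\epsilon_i)/Z_T .$$
With (8), this yields $\max y_i\le4+\frac12\max y_i$, so $\max y_i\le8$ and $Z_T\le8b\le M$. Solving the same inequality for $y_i$ and summing gives
$$Z_T\le\sum_i\varphi(\sigma_i^0,Z_T)+6.\tag{9}$$

**Later times.** Each product lowers $\dim\mathcal N$ by one and can only decrease $\|P_{V_t^\perp}x\|$. By the min–max principle, $\sigma_i\ge\sigma^0_{i+t-T}$. Let $Z^*=\max\{Z_t,Z_T\}+16$. Then
$$y_i\ge\varphi(\sigma^0_{i+t-T},Z^*).$$
Indeed, the right side is at most $8$, and if $y_i<8$ then (8) gives $m_i\ge1+\ell y_i/Z^*$.

For $Z\ge Z_T$, the derivative of $\sum_i\varphi(\sigma_i^0,Z)$ has magnitude $\sum_i\ell(\sigma_i^0)^2/(Z-\ell\sigma_i^0)^2\le1$. Sum the last display over all indices except those counted in $\Theta_t$. This omits at most $2\tau$ of the terms $\varphi(\sigma_i^0,Z^*)$, so (9) gives
$$Z_t-\Theta_t\ge Z_T-6-(Z^*-Z_T)-16\tau .$$
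Put $U_t=Z_t-Z_T+40\tau$. Then $\Theta_t\le U_t+(Z_t-Z_T)_+$. Considering the two signs of $Z_t-Z_T$ separately, we obtain
$$0\le\Theta_t\le2U_t.\tag{10}$$

**Growth.** Let $X_t=\|P_Ya\|^2/\|a_t\|^2$, and let $\mathbb E_t$ denote expectation given the data at time $t$. Then $Z_t=(p-t)\mathbb E_tX_t$. Let $e$ be the unit vector along $P_{\mathcal U}q_{t+1}$, or any unit vector of $\mathcal U$ if this projection is zero. Write $u=ze+u'$ with $u'\perp e$. In the representation (4),
$$X_{t+1}\le\frac Q{\|u'\|^2}=\frac Q{\|u\|^2}\Big(1+\frac{z^2}{\|u'\|^2}\Big).$$
Since the length and direction of $u$ are independent, $\mathbb E_tZ_{t+1}\le Z_t+\langle Qz^2/\|u'\|^2\rangle$.

The function $Q^{\ell/2+1}$ is convex. Averaged over $\pm u'$, with $z$ and the line of $u'$ fixed, it is therefore nondecreasing in $\|u'\|$. Apply Chebyshev's association inequality under the standard Gaussian law, and then (7):
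$$\Big\langle\frac{Qz^2}{\|u'\|^2}\Big\rangle\le\frac{\langle Qz^2\rangle}{\dim\mathcal U-3}\le\frac{Z_t+(\ell+2)\Theta_t}{s/2}.$$
By (10) and $Z_t\le U_t+M$, we get $\mathbb E_tU_{t+1}+2\le(1+\frac1n)(U_t+2)$. Hence
$$\mathbb EU_{T+\tau}\le42\tau e^{\tau/n}\le42\tau s^{1/10}.$$

**Conclusion.** At $t=T+\tau$, the second-moment matrix of $J_tu$ has eigenvalues $y_i$. So
$$\mathbb E_t\big[\|P_{\mathcal Y}v\|^2X_t\big]\le\frac{\Theta_t}{p-t}\le\frac{4U_t}s .$$
The variable $\|P_Ya\|^2$ has law $\mathrm{Beta}(\frac{b+\ell}2,\frac{s-M}2)$, so $X_t\ge\|P_Ya\|^2\ge b/(2s)$ with probability $1-o(1)$. By Markov's inequality, the probability in the lemma is at most $0.02+o(1)+C\tau s^{1/10}/b$. Since $\tau/b\le Cn^2s^{-1}\log s\le Cs^{-1/3}\log s$, this is below $1/20$ for large $d$. ∎

## Appendix C. Proof of Lemma 8

With probability $1-o(1)$, all $R_k^2\le2000n$, which gives the bound on $\langle u_k,v_k\rangle$. The norm bounds follow from (G). It remains to prove the first inequality.

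Write $y=y'+\sum_i\alpha_iv_i$ and $w=w'+\sum_i\vartheta_iw_i$, with $y'$ and $w'$ orthogonal to the frames. Put $\zeta_i=(R_i\alpha_i-\sqrt n\,\vartheta_i)/\sqrt{1+R_i^2}$. Then
$$A(y,\sqrt nw)=A_1y'+\sqrt nA_2w'+A_3\zeta,\qquad B_ky=B'y'+B''(\alpha_i)_{i\ne k}.$$
The five blocks are independent Gaussian matrices with $M-1$, $s-M-1$, $m$, $M-1$ and $m-1$ columns respectively. Let $\mathcal E^2=(\|A(y,\sqrt nw)\|^2+\|B_ky\|^2)/M$. Subtracting a multiple of $u_k$, we may assume $\alpha_k=0$. It suffices to prove $\|x\|\le C\mathcal E$, since $\|x\|$ is at least the distance from $x$ to $\mathbb Ru_k$.

Project the first equation orthogonally to the ranges of $A_2$ and $A_3$, and the second orthogonally to the range of $B''$. What remains is a Gaussian matrix with $M+\ell+2-2m\ge M+\ell/2$ rows, applied to $y'$. By (G), $\|y'\|\le C\mathcal E$.

Next project the first equation orthogonally to the range of $A_2$ only, which leaves $b+\ell+1$ rows. By (G), $\|\zeta\|\le C(\mathcal E+\|y'\|)$. The second equation gives the same bound for $\|\alpha\|$. Since $R_i\le C\sqrt n$, it follows that $\|\vartheta\|\le C\mathcal E$. These uses of (G) fail with probability $e^{-cM}$, so they hold for all $k$ at once.

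Finally,
$$\sqrt n\,w'=A_2^+\big(A(y,\sqrt nw)-A_1y'-A_3\zeta\big).$$
By (G) with $t=b/(4\sqrt s)$, we have $\|A_2^+\|\le C\sqrt s/M=C\sqrt{n/M}$ with probability $1-o(1)$.

We use two more Gaussian facts (Halko et al., 2011, Propositions 10.1 and 10.2). An $i\times j$ Gaussian matrix $\Gamma$ has $\mathbb E\|\Gamma^+\|_F^2=j/(i-j-1)$ when $i\ge j+2$, and $\mathbb E\|X\Gamma\|\le\|X\|_F+\sqrt j\,\|X\|$ for every fixed $X$. The first gives $\mathbb E\|A_2^+\|_F^2\le Cn$. The second then gives $\|A_2^+[A_1\ A_3]\|\le C\sqrt n$ with probability at least $0.9$. Hence $\|w'\|\le C\mathcal E$. ∎

## Appendix D. Proof of Lemma 9

**Smoothness.** Each summand of $F$ is bounded by $C$, as are its first three derivatives. Near any point, all but at most three summands depend on their own $z_k$ alone. So $|F|\le CN$ and $\|\nabla F\|\le C\sqrt N$, and the second and third derivatives of $F$ have operator norm at most $C$. The $j$-th derivative of the cutoff multiplying $F$ is $O(N^{-j/2})$, so the product obeys the same bounds, uniformly in $C_3\ge1$. All other terms of $f$ are nonnegative and vanish at $0$, which bounds the gap.

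The function $S-4C_1n^2\|x\|^2$ is $n^2m^2$ times a function of $(t/m,x/m)$ with bounded derivatives. So $\|\nabla^2S\|\le Cn^2$ and $\|\nabla^3S\|\le Cn^2/m\le C$. Since $m/n^2$ is large, $|\partial_tS|$ and $|\partial_t^2S|$ are at most $\|x\|^2/100$. Since $0\preceq W(t)\preceq C_1n^2I$, we also have $\langle\nabla_xS,x\rangle\ge0$.

**Strict-saddle property.** Take a point with $\|\nabla f\|<\nu_0$ and $\lambda_{\min}(\nabla^2f)>-\gamma_0$, where $\nu_0$ and $\gamma_0$ are chosen last and small.

*Step 1: the cutoffs are locally constant.* If $\|z\|^2\ge C_3N$, then $\|\nabla_zf\|\ge2\sqrt{C_3N}-C\sqrt N>1$. If $\|x\|\ge2$, every $L_k$ vanishes and $\langle\nabla_xf,x\rangle\ge2\|x\|^2$. So neither occurs. If $z_k\in[1,2]$, then $\partial_{z_k}f\le-C_2+C<-1$, where this $C$ does not depend on $C_2$. So each $p_k$ is locally constant and equal to $0$ or $1$.

*Step 2: the clock.* Set $p_i=1$ for $i<0$ and $p_i=0$ for $i>N$. Let $i$ be an integer nearest to $t$. The terms of $f$ containing $h$ sum to $\sum_j(p_j-p_{j+1})h(t-j)$, whose derivative is
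$$(p_i-p_{i+1})h'(t-i)+1-p_i-p_{i+1}.$$
Among the $L_k$, only $L_{i+1}$ can contribute near our point, and only if $(p_i,p_{i+1})=(1,0)$ and $i<N$.

If $p_i=p_{i+1}$, then $|\partial_tf|\ge1-1/25$, which is impossible. If no $L_k$ contributes, then $\langle\nabla_xf,x\rangle\ge2\|x\|^2$ gives $\|x\|\le\nu_0$, and the displayed derivative gives $|t-i|\le\nu_0$. For $(p_i,p_{i+1})=(0,1)$ this forces $\partial_t^2f\le-1$, again impossible. So $(p_i,p_{i+1})=(1,0)$.

*Step 3: $i=N$.* Suppose instead that $k=i+1\le N$. The contribution of the $L_k$ term to $\partial_tf$ is zero or has the sign of $h'(t-i)$. So $|t-i|<\frac14$ and the coefficient of $L_k$ is $-1$. Up to terms independent of $x$, we then have $f=U-\varepsilon\theta(z_k)G_k$, where
$$U(x)=\|x\|^2+4x^\top W(t)x-e^{-x^\top Q_kx}\phi(\|x\|^2).$$
At this $t$, the epoch of stage $k$ has weight $1$ in $W(t)$, and any other epoch present uses the other workspace. So $W(t)u_k=0$ and $W(t)+Q_k\succeq I-u_ku_k^\top$.

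Write $x=au_k+x'$ with $x'\perp u_k$. Using $\phi'\le\phi\le4$, we get
$$\langle\nabla U,x'\rangle\ge2\|x'\|^2,\qquad\langle\nabla U,u_k\rangle=2a\big(1-\phi'(a^2)\big)+O(\|x'\|^2).$$
Moreover $|1-\phi'(a^2)|\ge\min\{|a^2-1|,1\}$ and $\|\nabla U\|\le\nu_0+C\varepsilon$. So $x$ is within $C(\nu_0+\varepsilon)$ of $0$, $u_k$ or $-u_k$. Take $\varepsilon$ and $\nu_0$ small.

Near $0$, $G_k$ vanishes and the second derivative along $u_k$ is $-2+O(\|x\|)\le-1$. Near $\pm u_k$, $G_k=1$ and $\partial_{z_k}f=\psi'(z_k)-\varepsilon\theta'(z_k)\le-\varepsilon/2$, because $z_k<1$. Both cases are impossible when $\gamma_0<1$ and $\nu_0<\varepsilon/2$.

*Step 4: the basin.* We now have $i=N$, $z_N>2$, $\|x\|\le\nu_0$ and $|t-N|\le\nu_0$. The derivatives in $z_k$ are those of $\psi$. The curvature assumption excludes a neighbourhood of the maximum of $\psi$, so each $z_k$ is within $|\psi'(z_k)|/2$ of $0$ or $3$. Orthogonally to all the $e_k$, the gradient in $z$ is that of $\|z\|^2$.

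Our point is therefore within $2\nu_0$ of a point $(N,z^*,0)$, where $z^*=\sum_kz_k^*e_k$, each $z_k^*\in\{0,3\}$, and $z_N^*=3$. That point is critical and has Hessian at least $2I$. By the bound on third derivatives, $f$ is $1$-strongly convex within distance $2r_0$ of it, for an absolute $r_0\le1$. Taking $\nu_0\le r_0/2$ proves the strict-saddle property.

Steps 1–4 apply in particular to every local minimum. With $C_3\ge25$, this gives the last claim of the lemma. ∎
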